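# Mean-field critical behavior of a noisy neural network with local connections in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean neural network with noise is analyzed on $\mathbb Z^d$. At every time step, each element draws its linkages at random from the cube of radius $L$ around it. We treat the majority rule with any odd number $K\ge3$ of linkages, as well as a class of smooth monotone rules with spin-flip symmetry. Detailed balance is not assumed. We prove that if $d$ exceeds an absolute constant and $L$ is large but fixed, the network has a critical point with mean-field exponents. The susceptibility diverges with exponent $1$ from the disordered side, the critical isotherm has exponent $3$, and the critical magnetization decays as $t^{-1/2}$. The dynamic scaling function is computed on both sides of the critical point. On the low-noise side, the square-root law for the order parameter is proved on the relaxation time scale. At infinite time and zero field, only the corresponding upper bound is proved.

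## 1. Introduction

Networks of binary elements with a noisy threshold rule are among the simplest systems in which order competes with noise. Huepe and Aldana-González [1] solved one of them. Each element takes its linkages at random from the whole network, so its inputs behave as independent variables, as in the annealed approximation [2]. The magnetization then obeys a scalar recursion, which for the majority rule bifurcates with exponent $1/2$. The authors point out that their solution is lost when the linkages are taken among neighbors. They end by suggesting that such transitions should be a robust feature of randomly connected systems.

With local linkages the inputs are correlated. There is also no Hamiltonian to work with, since detailed balance holds only for special rules [3]. Grinstein, Jayaprakash and He [4] predicted that such automata nevertheless share the critical behavior of the kinetic Ising model, which is of mean-field type in high dimensions. Simulations of the majority-vote model support this universality [5].

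The rigorous theory relies on structure that is absent here. Mean-field exponents for the equilibrium Ising model come from its correlation inequalities [6,7]. Polynomial bounds on its critical relaxation use reversibility [8,9]. The high-dimensional contact process is treated through its percolation representation [10]. Macroscopic equations have been derived in limits of fast stirring or diverging range [11,12], but these limits do not give the exponents of any one fixed model. For the majority vote on trees, non-ergodicity is known at small noise [13]. To our knowledge, the mean-field prediction of [4] has not been proved for a fixed finite-range dynamics without a known Gibbsian description.

Here we prove it, for the exponents listed in the abstract, when the dimension and the range are large. We write the response to a spin flip as a directed polymer whose environment is the unperturbed trajectory. We then show that the trajectory quickly forgets everything except its recent mean values. This gives a recursion with a short memory that replaces the one in [1].

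Several ideas are borrowed. The induction on time and the pointwise treatment of a convolution equation are modeled on lace-expansion arguments [14,15], although no expansion is used. The memory kernel is in the spirit of Zwanzig's projection method [16], and the polymer estimate is a weak-disorder martingale argument, as in [17].

Section 2 defines the model and Section 3 states the theorem. Section 4 contains the proof. Section 5 applies the theorem to specific networks, and Section 6 lists what remains open.

## 2. Definition of the model

Each site $x\in\mathbb Z^d$ carries an element $\sigma_x=\pm1$. Let $D$ be the uniform probability on $\{-L,\dots,L\}^d$, and write $(D\sigma)_x=\sum_yD(x-y)\sigma_y$.

At each step, element $x$ draws $K$ independent linkages from $D(x-\cdot)$. It takes their majority with probability $1-\eta$ and the opposite value with probability $\eta$. This is the annealed form of the rule in [1], with local linkages. The conditional mean of the new value is an odd polynomial in $(D\sigma)_x$.

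More generally, given $\sigma(t-1)$, let the spins $\sigma_x(t)$ be independent with means
$$F_\lambda\big((D\sigma(t-1))_x\big)+h .\tag{1}$$
Here $h$ is a small external field. We assume that $F_\lambda(u)$ is smooth in $(\lambda,u)$ for $\lambda$ near $1$ and $|u|\le1$, that it is odd in $u$, and that
$$0\le F_\lambda'(u)\le F_\lambda'(0)=\lambda,\qquad F_1'''(0)=-6\gamma<0,\qquad F_1(1)<1 .\tag{2}$$
For the majority rule, the gain $\lambda$ is proportional to $1-2\eta$ (Section 5). We usually write $F$ for $F_\lambda$.

Let $s(t)=\mathbb E\,\sigma_0(t)$ when all spins start at $+1$. Updating with common uniform random variables preserves the order of configurations and of fields. Hence $s(t)$ is nonincreasing, and at $h=0$ the order parameter $\Psi=\lim_t s(t)$ exists.

## 3. The critical point

**Theorem.** There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$ and let $F$ satisfy (2). There are $\delta>0$ and $L_0$ such that, for every $L\ge L_0$, the following statements hold with a critical gain $\lambda_c=1+O(L^{-d/2})$ and constants $A_0,A_1,A_3>0$. These constants tend to $1,1,\gamma$ as $L\to\infty$.

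**(a) Disordered phase.** Let $1-\delta\le\lambda<\lambda_c$. For sufficiently small $|h|$ the stationary measure is unique, and its magnetization has a derivative $\chi$ at $h=0$. At $h=0$,
$$s(t)\le Ce^{-c(\lambda_c-\lambda)t},\qquad\text{and}\qquad \chi\sim\frac1{A_1(\lambda_c-\lambda)}\quad\text{as }\lambda\uparrow\lambda_c .$$

**(b) Critical decay.** At $\lambda=\lambda_c$ and $h=0$, the stationary measure is unique and
$$s(t)\sim\Big(\frac{A_0}{2A_3\,t}\Big)^{1/2}.$$

**(c) Dynamic scaling.** Fix $\xi,H\in\mathbb R$, and put $\lambda=\lambda_c+\xi/T$ and $h=H/T^{3/2}$. For every $v>0$, $\sqrt T\,s(\lfloor vT\rfloor)\to y(v)$ as $T\to\infty$, where
$$A_0\,y'=H+A_1\xi y-A_3y^3,\qquad y(0+)=+\infty .\tag{3}$$

**(d) Equation of state.** If the cubic in (3) has only one real root $y_*$, then in the limit (c) every stationary measure has magnetization $(y_*+o(1))T^{-1/2}$. In particular, at $\lambda_c$ the stationary magnetization is asymptotic to $(h/A_3)^{1/3}$ as $h\downarrow0$. At $h=0$,
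$$\limsup_{\lambda\downarrow\lambda_c}\frac{\Psi}{(\lambda-\lambda_c)^{1/2}}\ \le\ \lim_{v\to\infty}\,\lim_{\lambda\downarrow\lambda_c}\frac{s(\lfloor v/(\lambda-\lambda_c)\rfloor)}{(\lambda-\lambda_c)^{1/2}}=\Big(\frac{A_1}{A_3}\Big)^{1/2}.$$

The range $L$ is fixed in all the limits in (a)–(d). For $H=0$, the solution of (3) is
$$y(v)^2=\frac{A_1\xi/A_3}{1-e^{-2A_1\xi v/A_0}} .$$
This is the Suzuki–Kubo law for the mean-field ferromagnet [18], with renormalized constants.

## 4. Analytic solution

### 4.1 Conventions

A function $e$ on $\mathbb Z^d$ is identified with the matrix $e(x-y)$, so products of kernels are convolutions. Inequalities between matrices are entrywise, and $\bar e=\sum_xe(x)$. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Put
$$\varepsilon=L^{-d/2},\qquad a=32,\qquad \kappa=d/4-6a-1 .$$
The letter $b$ denotes an absolute exponent that is increased finitely many times. With its final value, set $\Gamma=b+174$, and choose $d_0$ so that $\kappa\ge10\Gamma$.

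After $d$ and $F$, we choose constants in the order $B,n_0,t_0,T_0,\delta,L$. Each is sufficiently large in terms of the preceding ones, except $\delta$, which is sufficiently small. We always assume $|\lambda-1|\le\delta$. Constants $C,c$ do not depend on time or on $T_0,\delta,L$.

Let $p_0$ be the identity, and for $t\ge1$ let
$$p_t(x)=(L^2t)^{-d/2}e^{-|x|/(L\sqrt t)} .$$
For $t\ge1$ we have $\bar p_t\le C$, $\|p_t\|_{\ell^2}\le C\varepsilon t^{-d/4}$ and $p_t\le Cp_{t+1}$. For $1\le s\le t$, the triangle inequality gives
$$p_s(z)\,p_t(x-z)\le C\,p_{s+t}(x)\,(L^2s)^{-d/2}e^{-|z|/(4L\sqrt s)} .\tag{4}$$
In particular, $p_sp_t\le Cp_{s+t}$ for all $s,t\ge0$.

**Lemma 1.** We have $D^t\le C_0p_t$, with $C_0=C_0(d)\ge1$. If $e$ is even and $|e|\le p_j$ with $j\ge1$, then
$$|(e-\bar eD^j)D^t|\le Cj(t+1)^{-1}p_{j+t}.$$

*Proof.* For $k\in[-\pi,\pi]^d$ and $|\omega|\le1/L$,
$$|\hat D(k+i\omega)|\le e^{CL^2|\omega|^2}\prod_i(1+cL^2k_i^2)^{-1/2}.$$
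Indeed, each one-dimensional factor is a moment generating function times the characteristic function of a tilted uniform law. The latter is bounded both by $1-c\min(L^2k_i^2,1)$ and by $C/(L|k_i|)$. Fourier inversion with $\omega$ parallel to $x$ and $|\omega|=1/(L\sqrt t)$ proves the first claim for $t\ge2$. For $t\le1$ it is immediate.

The second claim follows from the first when $t\le3j$. Otherwise take $|\omega|=1/(L\sqrt{j+t})\le1/(2L\sqrt j)$. The kernel $e-\bar eD^j$ is even and has sum zero, so its transform at $k+i\omega$ is $O(L^2j(|k|^2+|\omega|^2))$. Fourier inversion gives the claim. ∎

### 4.2 Propagation of a perturbation

We need inhomogeneous versions of (1). A *chain* starts from a product measure with arbitrary means $h(0)$. At time $u\ge1$, its spins are conditionally independent with means
$$\mu(u)=\tau_uF(D\sigma(u-1))+h(u),\qquad \|h(u)\|\le c_0 .$$
Here $\tau_u=1$, except possibly at one time, called the *cut*, where $\tau_u\in[0,1]$. The constant $c_0\le\min(1/100,\gamma^{-1/2})$ depends only on $F$, and is so small that $|\mu|\le1-c_0$. We write $m(u)=\mathbb E\,\sigma(u)$.

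All observables depend on finitely many spins. Let $\sigma^y$ be $\sigma$ flipped at $y$. Let $\partial_y\varphi$ be half the difference between the values of $\varphi$ at $\sigma_y=+1$ and at $\sigma_y=-1$. Define
$$\|\varphi\|_{(k)}=\sum_{|A|\le k}\sup|\partial_A\varphi|,\qquad [\varphi]_k(y)=\|\partial_y\varphi\|_{(k-1)},$$
where $A$ ranges over sets of spins. The first norm is invariant under flips and is submultiplicative by the Leibniz rule. We also use it for functions of two configurations.

Consider one step $\sigma\to\sigma'$. Write $P$ for its transition operator, $\langle\cdot\rangle$ for expectation given $\sigma$, and $\partial'$ for derivatives in $\sigma'$. Set
$$J(x,y)=\partial_y\mu_x(\sigma)\int_0^1\prod_z\Big(1+\theta\,\frac{\sigma'_z\,(\mu_z(\sigma^y)-\mu_z(\sigma))}{1+\sigma'_z\mu_z(\sigma)}\Big)\,d\theta .$$

**Lemma 2.** We have $0\le J\le CD$, $\langle J\rangle\le\lambda D$, and
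$$\partial_yP\varphi=\sum_x\langle J(x,y)\,\partial_x\varphi\rangle,\tag{5}$$
$$|\partial_w\partial_yP\varphi|\le\sum_{x,x'}\big\langle J(x,y)J(x',w)|\partial_x\partial_{x'}\varphi|\big\rangle+C\sum_xp_1(x-y)p_1(x-w)\langle|\partial_x\varphi|\rangle .\tag{6}$$
For $2\le k\le6$,
$$|\partial_{y_1}\cdots\partial_{y_k}P\varphi|\le\sum_{x_1,\dots,x_k}\Big\langle\prod_iJ(x_i,y_i)\,|\partial_{x_1}\cdots\partial_{x_k}\varphi|\Big\rangle+\iota(y_1,\dots,y_k),\tag{7}$$
where the numbers $\iota\ge0$ satisfy $\sum_{y_2,\dots,y_k}\iota\le C\,(D[\varphi]_{k-1})(y_1)$.

*Proof.* The function $P\varphi(\sigma)$ is the multilinear extension of $\varphi$ evaluated at $\mu(\sigma)$. Differentiate it along the segment from $\mu(\sigma)$ to $\mu(\sigma^y)$. The product in $J$ is the density of the intermediate product measure. This proves (5), and shows that $J\ge0$ and $\langle J(x,y)\rangle=\partial_y\mu_x\le\lambda D(x-y)$.

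For smooth $\Phi$ we have $|\partial_A\Phi((D\sigma)_z)|\le C\prod_{w\in A}D(z-w)$. Thus the $z$-th factor in $J$ differs from $1$ by $O(D(z-y))$ in the norm $\|\cdot\|_{(k)}$, and
$$\|J(x,y)\|_{(k)}\le CD(x-y).$$
Differentiating one factor at a time also gives
$$|\partial'_wJ(x,y)|+\mathbf 1_{w\ne y}|\partial_wJ(x,y)|\le Cp_1(x-y)p_1(x-w).\tag{8}$$

For a function $G(\sigma,\sigma')$, flip $\sigma_y$ first in the transition law and then in the argument. By (5),
$$\partial_y\langle G\rangle=\sum_x\langle J(x,y)\partial'_xG\rangle+\langle\partial_yG\rangle(\sigma^y).\tag{9}$$
Induction on $k$ gives $\|\langle G\rangle\|_{(k)}\le C\|G\|_{(k)}$.

Now apply (9), at the site $w\neq y$, to the right side of (5). Use (8) and the rule
$$\partial'_x(G\varphi)=G\,\partial_x\varphi+(\partial'_xG)\,\varphi(\sigma'^x).$$
Flipping one spin of $\sigma$ or $\sigma'$ changes the law of $\sigma'$ by a bounded density. This proves (6), which is trivial for $w=y$.

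Finally, we claim that for distinct $y_i$,
$$\partial_{y_1}\cdots\partial_{y_k}\langle G\varphi\rangle=\sum_{x_1,\dots,x_k}\Big\langle G\prod_iJ(x_i,y_i)\,\partial_{x_1}\cdots\partial_{x_k}\varphi\Big\rangle+\text{error},$$
where the suprema of the errors sum to at most $C\|G\|_{(k)}\|\varphi\|_{(k-1)}$. Apply (9) at $y_1$. The terms in which $G$ is differentiated have $\|\cdot\|_{(k-1)}$ norms that sum to this bound. To the remaining terms, apply the claim for $k-1$, with $GJ(x_1,y_1)$ and $\partial_{x_1}\varphi$. This proves the claim by induction. Applying it with $k-1$ derivatives to each term of (5) gives (7). ∎

Let $J_u$ be the matrix for the step ending at time $u$, and let $P_{s,t}$ be the transition operator from time $s$ to time $t$. Put $Z(t,s)=J_t\cdots J_{s+1}$. Iterating (5) gives
$$\partial_yP_{s,t}\varphi=\sum_x\mathbb E\big[Z(t,s)(x,y)\,\partial_x\varphi(\sigma(t))\mid\sigma(s)\big].\tag{10}$$
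In particular, the response matrix is
$$R(t,s)(x,y):=\frac{\partial m_x(t)}{\partial h_y(s)}=\mathbb E\,\partial_yP_{s,t}\sigma_x(\sigma(s))=\mathbb E\,Z(t,s)(x,y),$$
and it is at most $\lambda^{t-s}D^{t-s}$.

Define the decreasing sequences
$$\ell_t=c_0\frac{\log(t+2)}t,\qquad h^*_t=c_0\ell_t^{3/2},$$
and put $B=4C_0$. Our induction hypothesis is the following.

> **H($T$).** For $1\le t\le T$, every uncut chain on $[0,t]$ with a deterministic start and $\|h(u)\|\le h_t^*$ for $u\ge1$ satisfies $\|Z(t,0)(x,y)\|_6\le Bt^ap_t(x-y)$.

**Through Section 4.5 we assume H($T-1$).** Call an uncut chain on $[0,t]$, with $t\le T$, *tame* if $\|h(u)\|\le h^*_t$ for $u\ge1$. For a chain with a cut at $u_0$, tameness means the bound $h^*_t$ before $u_0$ and the bound $h^*_{t-u_0}$ from $u_0$ on.

By the Markov property, Minkowski's inequality and $J\le CD$, a tame chain satisfies
$$\mathbb E\big[Z(u,s)(x,y)^6\mid\sigma(s)\big]^{1/6}\le N_{u-s}(x-y),\qquad N_j=C(j+1)^{2a}p_j .\tag{11}$$
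For an uncut chain, $2a$ may be replaced by $a$.

**Lemma 3.** For a tame chain on $[0,n]$ and $s<t\le n$,
$$\|\partial_yP_{s,t}\sigma_x\|_{(5)}\le Cn^bp_{t-s}(x-y).$$
The same bound holds for the derivatives of $R(t,s)(x,y)$ of order at most $4$ in $h$, along directions of norm at most $1$, and of order at most $2$ in $\lambda$. For derivatives in the fields after time $s$, it holds before averaging over $\sigma(s)$.

*Proof.* Iterate (7) in time, and bound the products of entries of $Z$ by Hölder's inequality and (11). Induction on $k\le6$ gives
$$[P_{s,t}\varphi]_k\le Cn^bp_{t-s}[\varphi]_k .$$
This proves the first claim, and also $\|P_{s,t}\varphi\|_{(k)}\le Cn^b\|\varphi\|_{(k)}$.

Differentiating one step in the field direction $g$ replaces $P\varphi$ by $P(g\cdot\nabla\varphi)$, and $[g\cdot\nabla\varphi]_{k-1}\le C\|g\|[\varphi]_k$. The initial means act in the same way. Differentiating one step in $\lambda$ gives $\sum_x\partial_\lambda\mu_x\,P\partial_x\varphi$, whose $[\cdot]_{k-1}$ is at most $Cp_1[\varphi]_k$. The second derivative is treated likewise. Each derivative therefore uses one order of smoothness and one choice among at most $n+1$ times. ∎

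### 4.3 Decay of memory

The fields can be recovered recursively from the means, by
$$h(t)=m(t)-\tau_t\,\mathbb E F(D\sigma(t-1)).$$
We may therefore use the means as coordinates. Define the memory kernel $\Pi$ by
$$\partial h/\partial m=R^{-1}=I-\Pi .$$
These are space-time matrices, triangular in time.

Given an observable $\varphi$ at time $t$, set $\varphi_t=\varphi$ and define backwards in time
$$\pi_u=\mathbb E\nabla\varphi_u(\sigma(u)),\qquad \rho_u=\nabla\varphi_u-\pi_u,\qquad \varphi_{u-1}=P_{u-1,u}(\varphi_u-\pi_u\cdot\sigma).$$
Under a variation of the fields and of the value $\tau$ at the cut $u_0$,
$$d\,\mathbb E\varphi(\sigma(t))=\sum_{u=0}^t\pi_u\cdot dm(u)+\mathbb E\big[F(D\sigma(u_0-1))\cdot\rho_{u_0}\big]\,d\tau .\tag{12}$$
To see this, keep the $\varphi_u$ and $\pi_u$ fixed and vary one step at a time. Step $u$ contributes $\pi_u\cdot dm(u)+\mathbb E[d\mu(u)\cdot\rho_u]$. The deterministic part $dh(u)$ drops out, because $\mathbb E\rho_u=0$.

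**Lemma 4.** For a tame chain and $s<t$,
$$\|\rho_s(y)\|_2\le C\varepsilon(t-s)^{-\kappa}\,(p_{t-s}[\varphi]_2)(y).\tag{13}$$
Moreover, the standard deviation of $(D\sigma(t))_x$ is at most $C\varepsilon$, and
$$\Pi(t,t-j)=\mathbf 1_{j=1}\tau_tF'(Dm(t-1))D+O(\varepsilon j^{-\kappa}p_j).\tag{14}$$
Here $F'(Dm)$ acts as a diagonal matrix.

*Proof.* Decompose the variance in time and use the Poincaré inequality for product measures. For any observable $G$,
$$\operatorname{Var}G(\sigma(s))\le\sum_{u\le s}\sum_w\mathbb E\big(\partial_wP_{u,s}G(\sigma(u))\big)^2 .$$
By (10), (11) and the conditional Cauchy–Schwarz inequality, the standard deviation of $G$ is at most $\mathcal N(g)$, where
$$g(z)=\|\partial_zG(\sigma(s))\|_2,\qquad \mathcal N(g)^2=\sum_{i\ge0}\|N_ig\|_{\ell^2}^2 .$$
The norm $\mathcal N$ is monotone and translation invariant. It satisfies $\mathcal N(p_0)\le C$, and $\mathcal N(p_j)\le C\varepsilon j^{2a+1/2-d/4}$ for $j\ge1$. In particular $\mathcal N(D)\le C\varepsilon$, which proves the claim about $D\sigma$.

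Write $\varrho_u(x)=\|\rho_u(x)\|_2$. Subtracting a linear function does not change second derivatives, so (6) can be iterated for $\varphi_s$. The conditional Hölder inequality with exponents $4,4,2$ gives
$$\begin{aligned}\|\partial_w\partial_y\varphi_s\|_2\le{}&\sum_{x,x'}N_{t-s}(x-y)N_{t-s}(x'-w)\sup|\partial_x\partial_{x'}\varphi|\\&+C\sum_{u=s+1}^t\sum_xN_{u-s}(x-y)N_{u-s}(x-w)\,\varrho_u(x).\end{aligned}$$
Apply $\mathcal N$ in the variable $w$. Since $\rho_s(y)$ is centered, we get
$$\varrho_s\le C\varepsilon(t-s)^{-\kappa}p_{t-s}[\varphi]_2+C\varepsilon\sum_{u=s+1}^t(u-s)^{-\kappa}p_{u-s}\,\varrho_u .$$
Also $\varrho_t\le C[\varphi]_2$. The kernel $j^{-\kappa}p_j$ dominates its own space-time convolution up to a constant. For small $\varepsilon$, backward induction therefore proves (13).

For (14), take $\varphi=F((D\sigma)_x)$ at time $t-1$. By (12), $\Pi(t,s)(x,\cdot)=\tau_t\pi_s$. Here $[\varphi]_2\le CD(x-\cdot)$ and $\varrho_{t-1}\le C\mathcal N(D)D(x-\cdot)$. For $s<t-1$, equation (5) gives $|\pi_s|\le CD\varrho_{s+1}$, which proves (14) for $j\ge2$. For $j=1$, use the bound on the fluctuations of $D\sigma$. ∎

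By (14), $I-\Pi$ is bounded in the supremum norm. We will repeatedly use the following consequence. If the means are moved along a segment, the fields move by at most $C$ times its length, as long as the chain remains tame. If this bound keeps the fields strictly inside the tame range, then by continuity the whole segment can be traversed.

### 4.4 Dynamics of the order parameter

For an uncut chain, write
$$m(t)=h(t)+F(Dm(t-1))+U(t).$$
The correction $U$ has derivative
$$\mathcal E(t,t-j)=\Pi(t,t-j)-\mathbf 1_{j=1}F'(Dm(t-1))D$$
with respect to $m(t-j)$.

Let $n_0\le n\le T$, where $n_0$ is a power of two. Any profile $m(0),\dots,m(n-1)$ with $\|m\|\le n^{-2}$ is realized by a tame uncut chain with $\|h\|\le C\|m\|$. This follows by moving the means from zero, since $h_n^*\ge cn^{-3/2}$.

Denote $U(n)$ and $\mathcal E(n,n-j)$ for this *window chain* by $U^n[m]$ and $\mathcal E^n_j[m]$, and put $\mathcal E^n_j=0$ for $j>n$. For a longer profile, these symbols refer to its last $n$ entries. Spin-flip symmetry makes $U^n$ odd and $\mathcal E^n_j$ even.

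An *envelope* $S(u)$ of an uncut chain is the magnetization of a homogeneous chain whose initial mean and field dominate $|h(0)|$ and all later $|h(u)|$. In the monotone coupling, this homogeneous chain and its spin-flipped version enclose two chains: the given one, and the symmetric chain with $h\equiv0$. Those two therefore differ at any given site with probability at most $S(u)$. Hence
$$|\mathbb EG(\sigma(u))|\le2S(u)\sum_y\sup|\partial_yG|\qquad\text{for odd }G,\tag{15}$$
and $|m(u)|\le S(u)$.

**Lemma 5.** Consider a tame uncut chain on $[0,t]$, and let $n_0\le n<t$ be a power of two. Suppose that an envelope is at most $n^{-2a-2}$ on $[t-n-1,t-1]$. Then, with $m$ the profile up to time $t-1$,
$$|U(t)-U^n[m]|\le C\varepsilon n^{-\kappa},\qquad |\mathcal E(t,t-j)-\mathcal E_j^n[m]|\le C\varepsilon\max(n,j)^{b-\kappa}p_j .$$

*Proof.* Insert a cut with value $\tau$ at $u_0=t-n$, and set the fields to zero from $u_0$ on. By (11) and (15), the means from $u_0$ on are $O(n^{2a}n^{-2a-2})$. Move them along a segment to the original means. This needs fields $O(n^{-2})$, so the chain remains tame.

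We obtain a family of tame chains, smooth in $\tau$, which all have the same means. At $\tau=1$ it is the original chain. At $\tau=0$, its part from $u_0$ on is the window chain.

Let a dot denote $d/d\tau$ along this family. By (12) and (13), a fixed observable at a time $u\ge t-n/2-1$ satisfies
$$\Big|\frac d{d\tau}\mathbb E\varphi(\sigma(u))\Big|\le C\varepsilon n^{-\kappa}\|\varphi\|_{(2)} .$$
Taking $\varphi=F((D\sigma)_x)$ proves the bound on $U$. It also shows that $\|\dot h(u)\|\le C\varepsilon n^{-\kappa}$ for $u\ge t-n/2$.

Next take $\varphi=\partial_yP_{s,u}\sigma_x$ at time $s$, where $t-n/2\le s<u\le t$. This observable also depends on $\tau$ through the fields after time $s$. Lemma 3 bounds both contributions, giving
$$|\dot R(u,s)|\le C\varepsilon n^{b-\kappa}p_{u-s}.$$
The identity $\dot\Pi=(I-\Pi)\dot R(I-\Pi)$ now proves the bound on $\mathcal E$ for $j\le n/2$. For larger $j$, use (14). ∎

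Let $e^n_j=\mathcal E^n_j[0]$. This is an even convolution kernel. Let $Q^n_j[m]$ be the quadratic Taylor term of $\mathcal E_j^n$ at zero.

**Lemma 6.** For powers of two $n_0\le n\le T$ and $\|m\|\le n^{-2}$,
$$|\mathcal E^n_j[m]-e^n_j-Q^n_j[m]|\le Cn^b\|m\|^4p_j,\tag{16}$$
$$|e^n_j-e^{n/2}_j|\le C\varepsilon n^{b-\kappa}p_j,\qquad |Q^n_j[m]-Q^{n/2}_j[m]|\le C\varepsilon^{1/2}n^{-42}\|m\|^2p_j .\tag{17}$$
For $n=n_0$, the subtracted terms in (17) are omitted. Moreover, $|\partial_\lambda^2e^n_j|\le Cn^bp_j$.

*Proof.* Differentiate the identities $\Pi=I-R^{-1}$ and $\partial h/\partial m=I-\Pi$ repeatedly, using Lemma 3 and (14). Each product of space-time kernels costs at most a factor $Cn$. Hence the first four derivatives of $\mathcal E_j^n$ along a unit direction in $m$ are $O(n^bp_j)$. At $m=0$ the fields vanish for every $\lambda$, so the same argument bounds $\partial_\lambda^2e^n_j$. Evenness gives (16).

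A window chain has an envelope of size $O(n^{2a+1}\|m\|)$, by (11). If $\|m\|\le n^{-4a-4}$, Lemma 5 therefore applies to it with window $n/2$, and gives
$$|\mathcal E^n_j[m]-\mathcal E^{n/2}_j[m]|\le C\varepsilon n^{b-\kappa}p_j .$$
For $n=n_0$, use (14) instead. Taking $m=0$ proves the first bound in (17).

Now take $\|m\|=\varepsilon^{1/4}n^{-\Gamma}$ and use (16). The difference of the quadratic terms is at most
$$C\varepsilon^{1/2}\big(n^{b+2\Gamma-\kappa}+n^{b-2\Gamma}\big)\|m\|^2p_j .$$
Homogeneity extends this bound to all $m$. ∎

For $T\ge n_0$, let $e_j=e_j^{n}$, where $n$ is the largest power of two not exceeding $T$. Define
$$r_T=\lambda-1+\sum_j\bar e_j,\qquad w_i=\sum_{j>i}\bar e_j\quad(i\ge1).$$
The number $r_T$ is the renormalized growth rate. It is defined, and smooth in $\lambda$, even without the induction hypothesis. Under that hypothesis, $|e_j|\le C\varepsilon j^{-\kappa}p_j$ and $r_T=\lambda-1+O(\varepsilon)$.

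**Lemma 7.** Consider a tame uncut chain with a nonincreasing envelope $S$. Let $t\le T$ exceed a sufficiently large constant, and suppose that $S_*:=S(\lfloor t/2\rfloor)\le t^{-1/3}$. Then
$$|\mathcal E(t,t-j)-e_j|\le C\big(\varepsilon^{1/2}S_*^2+S_*^3+t^{-3}\big)j^{-42}p_j .\tag{18}$$
For the all-plus start and a constant field $h$, put $s(u)=1$ for $u<0$, and let $z(t)=s(t)+\sum_iw_is(t-i)$. Then $|z(t)-s(t)|\le C\varepsilon(S_*+t^{-3})$, and, with $s=s(t-1)$,
$$z(t)-z(t-1)=h+r_Ts+F(s)-\lambda s+q_t+O(S_*^4+t^{-3}).\tag{19}$$
Here $q_t$ is a sum over powers of two $n_0\le n'\le t^{1/(3\Gamma)}$. The term indexed by $n'$ is a cubic form in $s(t-1),\dots,s(t-n')$, with coefficients independent of $t$ and continuous in $\lambda$. It is bounded by $C\varepsilon^{1/2}n'^{-41}S_*^3$.

*Proof.* Let $n$ be the largest power of two not exceeding $t^{1/(3\Gamma)}$. Then $S_*\le n^{-\Gamma}$, so Lemma 5 applies. Since $\kappa\ge10\Gamma$, its error in $\mathcal E$ is $O(t^{-3}j^{-42}p_j)$. By (17), the same is true of $e_j-e^n_j$.

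The remainder in (16) is $O(S_*^3n^{-42}p_j)$, and it vanishes for $j>n$. Summing (17) over powers of two $n'\ge j$ bounds $Q_j^n$. This proves (18).

For (19), use Lemma 5 and
$$U^n[m]=\int_0^1\sum_j\mathcal E^n_j[\theta m]\,m(n-j)\,d\theta .$$
The quadratic term gives $q_t=\frac13\sum_jQ^n_j[m]\,m(n-j)$, which we split into the increments in (17). Summation by parts rewrites the linear term as
$$\sum_j\bar e_js(t-j)=\Big(\sum_j\bar e_j\Big)s(t-1)-\sum_iw_i\big(s(t-i)-s(t-1-i)\big).$$
This gives (19). The bound on $z-s$ follows by separating $i\le t/2$ from $i>t/2$. ∎

Equation (19) replaces the scalar recursion of [1]. Its first consequence is a bound on the envelope.

**Lemma 8.** Let $T>T_0$, $0\le\ell\le\ell_T$ and $r_T\le\ell$. Let $S$ be the magnetization from the all-plus start with field $c_0\ell^{3/2}$. Then
$$\gamma S(t)^2\le8(1/t+\ell)\qquad\text{for }t_0/5\le t\le T .$$

*Proof.* By (2), the iterates $F_1^{\circ t}(1)$ are asymptotic to $(2\gamma t)^{-1/2}$. By Lemma 4,
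$$S(t)=F_\lambda(S(t-1))+O(\varepsilon+h^*_{T_0}).$$
The order in which the constants were chosen therefore makes $S(t)$ as close as we wish to $F_1^{\circ t}(1)$ for $t\le t_0$. This proves the claim up to time $t_0$.

Suppose that it first fails at some $t>t_0$, and put $Y^2=8(1/t+\ell)/\gamma$. Since $\ell\le\ell_t$, the number $Y$ is $O(\sqrt{\log t/t})$. Lemma 7 applies at every $u\in(t/2,t]$, with $S_*\le3Y$. Also $Y<S(u-1)\le\frac32Y$.

With $S=S(u-1)$, the terms of (19) satisfy
$$F(S)-\lambda S\le-0.9\,\gamma S^3,\qquad r_TS\le\gamma S^3/8,\qquad h\le\gamma Y^3/10 .$$
The remaining terms total at most $\gamma Y^3/10$. Each increment of $z$ is therefore at most $-\gamma Y^3/2$. Since $t\gamma Y^2\ge8$, summing over $u$ gives
$$S(t)\le\tfrac32Y-2Y+C\varepsilon Y<0,$$
a contradiction. ∎

### 4.5 Closing the induction

**Lemma 9.** Let $\mathcal P_j=\mathbf 1_{j=1}\lambda'D+e'_j$, where the $e'_j$ are even and $|e'_j|\le C\varepsilon j^{-10}p_j$. Suppose that $\sum_j\bar{\mathcal P}_j=1+r'$, with $-\frac12\le r'\le0$. Define $G_0=I$ and $G_t=\sum_{j=1}^t\mathcal P_jG_{t-j}$. Then
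$$|G_t|\le D^t+C\varepsilon p_t .$$

*Proof.* Write $e'_j=\bar e'_jD^j+e''_j$ and $w'_i=\sum_{j>i}\bar e'_j$. The scalar part of the recursion has generating function $g$, where
$$g(\zeta)^{-1}=1-\lambda'\zeta-\sum_j\bar e'_j\zeta^j=1-(1+r')\zeta+(1-\zeta)\sum_{i\ge1}w'_i\zeta^i .$$
The coefficients of $(1-\zeta)/(1-(1+r')\zeta)$ have absolute sum at most $2$. Thus $g$ equals $(1-(1+r')\zeta)^{-1}$ times a series whose coefficients have absolute sum $1+O(\varepsilon)$. In particular, the coefficient of $\zeta^s$ in $g^{k+1}$ is at most $(1+C\varepsilon)^{k+1}\binom{s+k}k$ in absolute value.

All the kernels commute, so as formal series
$$\sum_t\zeta^tG_t=\sum_{k\ge0}g(\zeta D)^{k+1}\Big(\sum_j\zeta^je''_j\Big)^k .$$
The term $k=0$ contributes at most $D^t+C\varepsilon p_t$.

For $k\ge1$, consider $D^se''_{j_1}\cdots e''_{j_k}$ with $s+\sum j_i=t$. Split $s$ into $k$ nearly equal parts $s_i$, so that $s_i+1\ge(s+k)/(2k)$. Lemma 1 bounds this product by
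$$\Big(\frac{C\varepsilon k}{s+k}\Big)^k\prod_ij_i^{-9}\;p_t .$$
Since $\binom{s+k}k\le(3(s+k)/k)^k$, the $k$-th term is at most $(C\varepsilon)^kp_t$. Summing over $k$ proves the lemma. ∎

**Proposition 10.** Assume H($T-1$). If $T\le T_0$ or $r_T\le\ell_T$, then H($T$) holds. If $T>T_0$ and $r_T\le-2a\log T/T$, then every tame uncut chain also satisfies $R(T,0)\le CT^{-3}p_T$.

*Proof.* **The mean of $Z$.** For $T\le T_0$ we have $R(T,0)\le\lambda^TD^T\le\frac B2p_T$. Now let $T>T_0$, and put $\ell=\ell_T$ and $\mathcal P_j=\mathbf 1_{j=1}\lambda D+e_j$.

Lemma 8 supplies an envelope for every tame uncut chain. For small $u$ we have $|F'(u)-\lambda|\le3.1\gamma u^2$. Use (18) for $t>t_0$ and (14) for $t\le t_0$. For all $j\le t\le T$, we get
$$|\Pi(t,t-j)-\mathcal P_j|\le26\Big(\frac1t+\ell\Big)\mathbf 1_{j=1}D+V_t\,j^{-42}p_j,\tag{20}$$
where $V_t=C\varepsilon^{1/2}(1/t+\ell)+Ct^{-5/4}$.

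Take $\nu=2\ell$ for the first assertion and $\nu=-a\log T/T$ for the second. Multiply every kernel with time lag $j$ by $e^{-\nu j}$. For $j\le T$ this factor is at most $Cj^a$. Thus (20) persists, with $27$ in place of $26$ and $Cj^{-10}$ in place of $j^{-42}$.

The total mass $\sum_je^{-\nu j}\bar{\mathcal P}_j$ equals $1+r_T$ at $\nu=0$. Its derivative in $\nu$ lies in $[-2,-\frac12]$ over the range used. In both cases the mass therefore lies in $[\frac12,1]$, and Lemma 9 applies.

Expand the weighted response as
$$R=\sum_k\big(G(\Pi-\mathcal P)\big)^kG .$$
In each term, the factors $\Pi-\mathcal P$ end at strictly increasing times. Bound every factor by Lemma 9 or (20), expand, and merge adjacent powers of $D$. A product containing $i$ kernels of type $p$ is at most $C^{i+1}p_T$. Each such kernel carries a coefficient $C\varepsilon$ or $CV_t$. Removing the weights, we obtain
$$R(T,0)\le Ce^{\nu T}\prod_{t=1}^T\Big(1+(1+C\varepsilon)\big(27(1/t+\ell)+CV_t\big)\Big)\,p_T\le CT^{29}e^{\nu T}p_T .$$
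The last step uses $T\ell\le\frac1{100}\log(T+2)$. This proves the second assertion. For $\nu=2\ell$ it gives $R(T,0)\le CT^{30}p_T\le\frac B2T^ap_T$, because $T>T_0$.

**The fluctuations of $Z$.** Fix $x,y$ and a deterministic start. Put $N'_j=C(j+1)^ap_j$ and $\phi_s(z)=\partial_zP_{s,T}\sigma_x$. Then $0\le\phi_s(z)\le N'_{T-s}(x-z)$. The conditional expectation of $Z(T,0)(x,y)$, given the trajectory up to time $s$, is
$$\sum_{z'}\Big(\sum_z\phi_s(z)J_s(z,z')\Big)Z(s-1,0)(z',y),$$
with $\phi_s$ evaluated at $\sigma(s)$.

Iterate (6), starting from the linear observable $\sigma_x$, and use (8). The derivative of the inner sum with respect to $\sigma_w(s)$ is at most
$$C\sum_{u=s}^T\sum_{x'}N'_{T-u}(x-x')\,N'_{u-s+1}(x'-z')\,N'_{u-s+1}(x'-w).$$
Reveal the spins one at a time, in time order. The martingale increment at $(s,w)$ then has $L^6$ norm at most
$$C\sum_{u=s}^Ts^a(T-u+1)^a(u-s+1)^{2a}\,(p_{u-s+1}\psi_u)(w),$$
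where $\psi_u(x')=p_{T-u}(x-x')\,p_u(x'-y)$.

Put $i=u-s+1$ and $j=\min(u,T-u)$. By (4), $\|\psi_u\|_{\ell^1}\le Cp_T(x-y)$. For $j\ge1$, (4) also gives $\|\psi_u\|_{\ell^2}\le C\varepsilon j^{-d/4}p_T(x-y)$. Young's inequality yields
$$\|p_i\psi_u\|_{\ell^2}\le C\varepsilon(i+j)^{-d/4}p_T(x-y).$$
Moreover $s^a(T-u+1)^a\le T^a(j+1)^a$, and each pair $(i,j)$ occurs at most twice. Burkholder's and Minkowski's inequalities give
$$\|Z(T,0)(x,y)-R(T,0)(x,y)\|_6\le C\varepsilon T^ap_T(x-y)\sum_{i\ge1,\,j\ge0}\frac{i^{2a}(j+1)^a}{(i+j)^{d/4}} .$$
The sum converges. For small $\varepsilon$, the right side is at most $\frac B2T^ap_T(x-y)$, which proves H($T$). ∎

### 4.6 Computing the bifurcation diagram

We now prove the theorem.

**Location of the critical point.** Let $I_T=[1-\delta,\lambda_T]$ be the largest interval of this form, within $[1-\delta,1+\delta]$, on which $r_t\le\ell_t$ for all $T_0<t\le T$. By Proposition 10, H($T$) holds on $I_T$. Since $r_T=\lambda-1+O(\varepsilon)$ under H($T-1$), induction shows that $I_T$ contains $[1-\delta,1-\delta/2]$. It also shows that $\lambda_T<1+\delta$ for large $T$. Define $\lambda_c=\lim_T\lambda_T$.

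For a power of two $n$, Lemma 6 gives, on $I_{n-1}$,
$$|r_n-r_{n/2}|\le C\varepsilon n^{b-\kappa},\qquad |\partial_\lambda^2(r_n-r_{n/2})|\le Cn^b .$$
For $n=n_0$, replace $r_{n/2}$ by $\lambda-1$. A difference quotient with step $\varepsilon^{1/2}n^{-b-1}$ yields
$$|\partial_\lambda(r_n-r_{n/2})|\le C\varepsilon^{1/2}/n .\tag{21}$$
Consequently $\partial_\lambda r_T=1+O(\varepsilon^{1/2})$ on $I_T$. On $[1-\delta,\lambda_c]$, the functions $r_T$ converge in $C^1$ to a limit $r_\infty$, and $|r_T-r_\infty|\le T^{-2}$. Set $A_1=r_\infty'(\lambda_c)$.

For large $T$, maximality gives $r_t(\lambda_T)=\ell_t$ for some $t\in(T_0,T]$. Since $|r_T-r_t|\le C\varepsilon t^{-2}\le\ell_t/2$, we obtain
$$\ell_T/2\le r_T(\lambda_T)\le\ell_T .$$
It follows that $r_\infty(\lambda_c)=0$, that $\lambda_c=1+O(\varepsilon)$, and that $\lambda_T-\lambda_c\ge\ell_T/5$ for large $T$. Thus $\lambda_c+\xi/T\in I_T$ for every fixed $\xi$ and all large $T$. By (21),
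$$T\,r_T(\lambda_c+\xi/T)\longrightarrow A_1\xi .\tag{22}$$

At $\lambda=\lambda_c$, define
$$A_0=1+\lim_{T\to\infty}\sum_iw_i,\qquad A_3=-\frac{F'''_{\lambda_c}(0)}6-\lim_{n\to\infty}\frac13\sum_{j,y}Q^n_j[\mathbf 1](0,y).$$
The limits exist by (17). The constants $A_0,A_1,A_3$ are within $O(\varepsilon^{1/2})$ of $1,1,\gamma$.

**Proof of (c).** By rescaling $T,\xi,H$, it suffices to treat $v\le1$. We use the time horizon $\lceil T\rceil$. By (22), Lemma 8 applies with $\ell=X/T$, where $X$ depends on $\xi$ and $H$. It gives an envelope
$$S(t)\le C(1/t+X/T)^{1/2}.$$

Put $\Delta_t=|s(t)-s(t-1)|$. Equation (19) implies
$$\Delta_t\le C_Xt^{-3/2}+\sum_i|w_i|\Delta_{t-i}.$$
Since $|w_i|\le C\varepsilon i^{-10}$, induction gives $\Delta_t\le C_Xt^{-3/2}$, with a larger constant. The functions $\sqrt T\,s(\lfloor vT\rfloor)$ therefore have locally uniform subsequential limits $y$ on $(0,1]$.

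Along such a subsequence, $\sqrt T\,z(\lfloor vT\rfloor)\to A_0y(v)$. By dominated convergence over the cubic forms in Lemma 7,
$$T^{3/2}\big(F(s)-\lambda s+q_t\big)\to-A_3\,y(v)^3\qquad\text{at }t=\lfloor vT\rfloor .$$
Summing (19) and using (22) shows that $y$ solves the differential equation in (3).

It remains to identify the initial condition. We claim that
$$z(t)\ge\beta_t:=(8\gamma t)^{-1/2}\qquad\text{for }t_0\le t\le c'T,$$
where $c'>0$ depends on $\xi$ and $H$. At $t_0$ this holds because $z(t_0)$ is close to $F_1^{\circ t_0}(1)$, which is close to $2\beta_{t_0}$.

In the stated range, $S_*\le Ct^{-1/2}$ with $C$ independent of $X$. Suppose that $z(t-1)\ge\beta_{t-1}$. For small $c'$ and $\varepsilon$, and large $t_0$, equation (19) gives
$$z(t)\ge z(t-1)-2\gamma z(t-1)^3-\frac{\beta_{t-1}}{10t}.$$
The map $z\mapsto z-2\gamma z^3$ is increasing in the range concerned. Hence
$$z(t)\ge\beta_{t-1}\Big(1-\frac1{4(t-1)}-\frac1{10t}\Big)\ge\beta_t .$$
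This proves the claim, and so $y(0+)=+\infty$. Separation of variables shows that (3) has a unique solution. All subsequential limits therefore coincide.

**Proof of (b) and (d).** Taking $\xi=H=0$ in (c) gives the asymptotics in (b). Since $s(t)\to0$, the monotone coupling shows that the stationary measure is unique.

In any stationary measure, the mean of each spin lies between the means obtained from the all-minus and all-plus starts, at every time. As $v\to\infty$, the solution of (3) decreases to the largest real root of the cubic. By spin-flip symmetry, the scaling limit from the all-minus start increases to the smallest real root. This proves the equation of state. The last assertion of (d) follows from $\Psi\le s(t)$ and (c), with $\xi=1$ and $H=0$.

**Proof of (a).** Put $\Delta=\lambda_c-\lambda$ and $T=\lceil10a\Delta^{-1}\log(1/\Delta)\rceil$. Since $r_\infty(\lambda)\le-\Delta/2$, we have $r_T\le-2a\log T/T$. Also $\log T/T\ge c\Delta$. For $|h|\le h^*_T$, Proposition 10 and (10) give
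$$\sum_y\sup|\partial_yP_{0,T}\varphi|\le\frac1T\sum_y\sup|\partial_y\varphi| .\tag{23}$$
This contraction implies uniqueness of the stationary measure and exponential convergence to it, uniformly in these fields.

At $h=0$, it also gives $s(t)\le T^{-\lfloor t/T\rfloor}$. For $t\le T$, Lemma 8 with $\ell=0$ gives $s(t)\le Ct^{-1/2}$. Together these bounds imply $s(t)\le Ce^{-c\Delta t}$.

Finally, start from independent fair spins and apply a constant field $h$. Then
$$\partial_hm_0(t)=\sum_{j<t}\sum_yR(t,t-j)(0,y).$$
By (23), the terms decay exponentially in $j$, and each converges as $t\to\infty$, uniformly in $h$. Hence the stationary magnetization is differentiable, and $\chi$ is the limit of $\chi_t=\partial_hm_0(t)|_{h=0}$.

The identity $R=I+\Pi R$ gives
$$\chi_t=1+\sum_{j<t}\bar\Pi(t,t-j)\,\chi_{t-j}.$$
At $h=0$ this chain has envelope zero. By (18) and dominated convergence, $\chi=1+(1+r_\infty)\chi$. Thus $\chi=-1/r_\infty(\lambda)$, which is asymptotic to $1/(A_1\Delta)$. The theorem is proved. ∎

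## 5. Examples of the analytic solution

Consider first the majority rule with odd $K\ge3$. Then $F=(1-2\eta)f$, where $f(1)=1$ and
$$f'(u)=\alpha_K(1-u^2)^{(K-1)/2},\qquad \alpha_K=\frac K{2^{K-1}}\binom{K-1}{(K-1)/2}>1 .$$
Condition (2) holds with $\lambda=(1-2\eta)\alpha_K$ and $\gamma=(K-1)/6$. The critical noise is
$$\eta_c=\frac12\Big(1-\frac{\lambda_c}{\alpha_K}\Big)=\frac12\Big(1-\frac1{\alpha_K}\Big)+O(L^{-d/2}).$$
The leading term is $1/6$ for $K=3$. For $K=11$ it is $0.3153\ldots$, the value found in [1].

When $\lambda<1$, the bound $R(t,0)\le\lambda^tD^t$ gives exponential ergodicity directly. With part (a), this shows that the network is exponentially ergodic for every $\eta\in(\eta_c,1/2]$.

Random nonnegative weights, redrawn together with the linkages, give another odd polynomial $f$. The theorem applies whenever $0\le f'\le f'(0)$, $f'(0)>1$ and $f'''(0)<0$. These conditions must be checked for the weight distribution at hand.

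The noise may instead be placed inside the threshold, so that the new value of $\sigma_x$ is $\operatorname{Sign}(\beta(D\sigma)_x+\zeta_x)$ with independent $\zeta_x$. Condition (2) holds for Gaussian and for logistic $\zeta_x$. The logistic case is Little's reversible synchronous dynamics [19]. Reversible and irreversible rules thus have the same scaling equation (3), up to the three constants.

## 6. Conclusions

In high dimensions and at large fixed range, the critical exponents and scaling equation in the theorem are those of the globally wired network. Locality of the linkages changes only the critical noise and three amplitudes. The proof uses monotonicity, spin-flip symmetry and the spreading of the random walk $D$. It requires no description of the stationary measure.

The result has three limitations.

1. The dimension $d_0$ given by the proof is far above the expected upper critical dimension $4$.
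2. The rule must depend smoothly on the local average. This includes linkages redrawn at each step, but it excludes frozen linkages and the majority of an entire neighborhood.
3. We have not proved that $\Psi>0$ for $\lambda>\lambda_c$ at zero field. The square-root plateau is established at arbitrarily large multiples of the relaxation time. Showing that it lasts forever would require control of large droplets of the opposite sign.
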